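# A Short, Corrected Convergence Proof for Bi-level Optimization with a Non-smooth Lower-Level Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing is a standard tool for bi-level problems with a non-smooth lower level. The main theorem on the smoothing and penalty method SPNBO asserts that every limit point satisfies a system of conditions in Clarke directional derivatives. We show that this statement is false: in a one-dimensional example, the method stays at the unique global solution, and no point satisfies the conditions. We then correct the statement and prove it for composite, possibly non-Lipschitz regularizers. The proof takes about a page and uses only the chain rule, the mean value theorem and compactness. Examples show that none of our changes to the statement can be omitted.

## 1 Introduction

Bi-level optimization is widely used to tune the hyper-parameters of learning models. Gradient methods for it, such as implicit differentiation (Pedregosa, 2016) and the penalty method (Mehra & Hamm, 2019), differentiate the lower-level objective twice. Sparse regularizers do not allow this. One therefore smooths them and asks what happens as the smoothing vanishes.

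Bian & Chen (2017) answered this question for single-level problems by restricting attention to directions that leave the non-Lipschitz terms unchanged. Okuno et al. (2021) treated bi-level problems with an $\ell_q$ regularizer. They work coordinate by coordinate and pass to the limit in gradients and Hessians scaled by the iterate. Alcantara et al. (2025) extended that result to more regularizers and smoothing functions. The paper *Efficient Method for Bi-level Optimization with Non-smooth Lower-Level problem*, cited below as [S], introduced SPNBO for general composite regularizers. Its main result, Theorem 3, describes the limit points of that method.

Table 1: Limit theorems for smoothed bi-level problems.

| Reference | Regularizer | Conditions at the limit |
|---|---|---|
| Okuno et al. (2021) | $\ell_q$ | Scaled bi-level KKT |
| Alcantara et al. (2025) | $\ell_q$-type | Bi-level KKT |
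| [S], Theorem 3 | Composite | Directional, false as stated |
| This paper | Composite | Directional, corrected |

Since Theorem 3 of [S] is false, **we do not prove it at its printed strength**. We prove a version with corrected quantifiers and added hypotheses.

**Contributions.**

1. We refute the printed theorem by an explicit run of SPNBO, with either a fixed or a growing penalty.
2. We prove the corrected theorem by pairing one normalized equation with two vectors. No scaling, separability or separate bound on the multipliers is needed. The argument also gives the conclusion of Okuno et al. (2021).
3. We verify the hypotheses on the smoothing for the usual regularizers, and show that no hypothesis can be deleted.

The ingredients have precedents. The subspace and the frozen objective in Section 2, and the first-order limit in Theorem 2(a), follow Bian & Chen (2017). Diverging curvature, non-degeneracy for $q=1$ and the constraint qualification are used for $\ell_q$ by Okuno et al. (2021). Normalizing penalty multipliers is the device of McShane (1973). Testing an adjoint equation with its own solution is standard in the control of variational inequalities; see, for example, Gwinner (2021). Our simplification is that the last two devices together replace the coordinate-wise analysis of the multipliers.

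## 2 Preliminaries

### 2.1 Formulation of the problem

As in [S], the problem is

$$\min_{\lambda} f(w,\lambda)\quad\text{s.t.}\quad w\in\arg\min_{x}\ g(x,\bar\lambda)+e^{\lambda_1}\phi(x),\qquad \phi=\varphi\circ h. \tag{1}$$

Here $w\in\mathbb R^d$, $\lambda=(\lambda_1,\bar\lambda)\in\mathbb R^m$, and $h(w)=(h_i(D_i^\top w))_{i=1}^n$ with $D_i\in\mathbb R^{d\times r}$. The functions $f,g,\varphi$ are $C^2$, and each $h_i$ is continuous. We write $z=(w,\lambda)$, and $|\cdot|$ is the Euclidean norm.

Given $z^*=(w^*,\lambda^*)$, set

$$\mathcal I=\{i: h_i\text{ is not }C^2\text{ near }D_i^\top w^*\},\qquad \mathcal V=\{v: D_i^\top v=0\text{ for all }i\in\mathcal I\}.$$

In [S], each $h_i$ is assumed to be $C^2$ wherever it is Lipschitz, so there $\mathcal I$ is the set of non-Lipschitz indices. Our definition also admits Lipschitz kinks.

Let $\phi_*$ be $\phi$ with the components $h_i$, $i\in\mathcal I$, frozen at their values at $w^*$. The *frozen objective* $G=g+e^{\lambda_1}\phi_*$ is $C^2$ near $z^*$. Put

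$$J=\big[\nabla^2_{ww}G(z^*),\ \nabla^2_{w\lambda}G(z^*)\big]\in\mathbb R^{d\times(d+m)}.$$

### 2.2 Examples of lower-level regularizers

The regularizer $\sum_i b_i|D_i^\top w|^q$, with $b_i>0$ and $0<q\le1$, includes the following.

1. The $\ell_q$, group and total variation penalties.
2. The OSCAR penalty with a fixed ratio between its two weights, since $2\max\{|a|,|b|\}=|a+b|+|a-b|$. Here the $D_i$ are linearly dependent.

## 3 The Method

### 3.1 Smoothing technique

**Definition 1.** A *smoothing* of $h_i$ is a family of $C^2$ functions $\tilde h_i(\cdot,\mu)$, $\mu>0$, such that $\tilde h_i(t',\mu)\to h_i(t)$ whenever $t'\to t$ and $\mu\downarrow0$.

With $\tilde h(w,\mu)=(\tilde h_i(D_i^\top w,\mu))_i$, the smoothed lower-level gradient is

$$c(z;\mu)=\nabla_w\big[g(w,\bar\lambda)+e^{\lambda_1}\varphi(\tilde h(w,\mu))\big].$$

### 3.2 Penalty function and stopping test

For $p$ in the probability simplex of $\mathbb R^d$, let

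$$\mathcal L_k(z,p)=f(z)+\beta_k\sum_{j=1}^d p_j\,c_j(z;\mu_k)^2-\frac\tau2|p|^2 .$$

Stage $k$ of SPNBO takes stochastic descent-ascent steps until its current point $(z_k,p_k)$ passes the test

$$|\nabla_w\mathcal L_k|\le\epsilon_k,\qquad|\nabla_\lambda\mathcal L_k|\le\epsilon_k,\qquad|c(z_k;\mu_k)|\le\epsilon_k. \tag{2}$$

The positive parameters $\mu_k$ and $\epsilon_k$ tend to $0$. Algorithm 1 of [S] keeps $\beta_k>0$ fixed, whereas the accompanying text increases it. We cover both versions.

A statement about limit points presupposes that every stage ends, and (2) is all that we use about the inner solver. Its rate, Theorem 1 of [S], is a separate question that we do not address.

## 4 Theoretical Analysis

This section states the results, and the appendix proves them. Let $z^*$ be a limit point of a sequence satisfying (2), and pass to a subsequence with $z_k\to z^*$. Derivatives of $\tilde h_i$ are evaluated at $(D_i^\top w_k,\mu_k)$. Suppressing $k$, write

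$$a_i=e^{\lambda_{k,1}}\,\partial_i\varphi(\tilde h(w_k,\mu_k)),\qquad a_i^*=\lim_k a_i,\qquad Q_i=a_i\nabla^2\tilde h_i .$$

**Assumption 1.** For $i\notin\mathcal I$, we have $\nabla\tilde h_i\to\nabla h_i(D_i^\top w^*)$ and $\nabla^2\tilde h_i\to\nabla^2h_i(D_i^\top w^*)$.

**Assumption 2.** Either $\varphi$ is affine, or $\nabla\tilde h_i$ stays bounded for each $i\in\mathcal I$.

**Assumption 3.** For $i\in\mathcal I$, the least eigenvalue of $Q_i$ tends to $+\infty$.

**Assumption 4.** If $u\in\mathcal V$ and $u^\top Jv=0$ for all $v\in\mathcal V\times\mathbb R^m$, then $u=0$.

Assumption 4 is a constraint qualification. It holds if the lower-level objective is strongly convex, as in Theorem 4 of [S]. Indeed, that objective equals $G$ on $w^*+\mathcal V$, so $\nabla^2_{ww}G(z^*)$ is positive definite on $\mathcal V$. The next result verifies the other assumptions for the regularizers of Section 2.2, with arbitrary $D_i$.

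**Proposition 1.** *Fix $q\in(0,1]$. Suppose that each $h_i$ is either $C^2$ and left unsmoothed, or equals $|t|^q$ and is smoothed by $(|t|^2+\mu^2)^{q/2}$. Suppose that $a_i^*>0$ for $i\in\mathcal I$. If $q=1$, suppose also that*

$$-\nabla_wG(z^*)=\sum_{i\in\mathcal I}a_i^*D_i\sigma_i\quad\text{for some vectors with }|\sigma_i|<1. \tag{3}$$

*Then Assumptions 1–3 hold.*

The conditions of [S] use the derivatives

$$\phi^\circ(w;v_1)=\limsup_{x\to w,\ t\downarrow0}\frac{\phi(x+tv_1)-\phi(x)}t,\qquad
\phi^{\circ\circ}(w;v_1,v_2)=\limsup_{x\to w,\ t\downarrow0}\frac{\phi^\circ(x+tv_2;v_1)-\phi^\circ(x;v_1)}t .$$

On $\mathcal V$ these are ordinary derivatives.

**Lemma 1.** *For $v_1,v_2\in\mathcal V$,*

$$\phi^\circ(w^*;v_1)=v_1^\top\nabla\phi_*(w^*),\qquad\phi^{\circ\circ}(w^*;v_1,v_2)=v_1^\top\nabla^2\phi_*(w^*)v_2.$$

Write $v_3=(v_3^1,\bar v_3)\in\mathbb R^m$ and evaluate all derivatives at $z^*$. Conditions (19)–(23) of [S] are

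$$\nabla_wf^\top v_2-\xi\big(v_1^\top\nabla^2_{ww}g\,v_2+e^{\lambda_1^*}\phi^{\circ\circ}(w^*;v_1,v_2)\big)\ge0, \tag{C1}$$

$$\nabla_\lambda f^\top v_3-\xi\big(v_1^\top\nabla^2_{w\bar\lambda}g\,\bar v_3+v_3^1e^{\lambda_1^*}\phi^\circ(w^*;v_1)\big)\ge0, \tag{C2}$$

$$\nabla_wg^\top v_1+e^{\lambda_1^*}\phi^\circ(w^*;v_1)\ge0, \tag{C3}$$

$$\xi\big(\nabla_wg^\top v_1+e^{\lambda_1^*}\phi^\circ(w^*;v_1)\big)=0, \tag{C4}$$

$$\xi\ge0. \tag{C5}$$

In (C4), [S] prints $\lambda_1^*$ for $e^{\lambda_1^*}$, which we treat as a misprint.

Theorem 3 of [S] claims that every limit point satisfies (C1)–(C5) for all $v_1\in\mathcal V$, $v_2\in\mathbb R^d$ and $v_3\in\mathbb R^m$. Taking $v_1=0$ shows that this would force $\nabla f(z^*)=0$.

**Theorem 1 (the printed statement fails).** *In (1), take*

$$d=m=1,\qquad f=w+\sqrt{1+\lambda^2},\qquad g=w^2/2,\qquad\varphi(y)=y,\qquad h(w)=|w|^{1/2}.$$

*The unique solution is the origin, and no point satisfies the printed conditions. For any penalties $\beta_k\ge1$, there are a smoothing and geometric sequences $\mu_k,\epsilon_k\to0$ such that SPNBO, started at the origin, returns the origin at every stage. This run satisfies Assumptions 1–4, yet (C1) fails at $v_2=-1$ for every $\xi$ and every $v_1\in\mathcal V$.*

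**Remark 1.** Assumption 3 of [S] asks that $\nabla\mathcal L_k$ be Lipschitz. In Theorem 1 this holds on bounded sets, and the global version excludes every non-constant regularizer. To see this, note that $\partial\mathcal L_k/\partial p_j=\beta_kc_j^2-\tau p_j$ grows like $e^{2\lambda_1}$ unless $\partial_{w_j}(\varphi\circ\tilde h)=0$.

If one insists on the global version, then $\phi$ is constant and $c=\nabla_wg$. For fixed $\beta_k$, (2) then gives $\nabla f(z^*)=0$ and $\nabla_wg(z^*)=0$, so the printed claim holds trivially with $\xi=0$. For growing $\beta_k$ it still fails, by Example 1 below.

We now state the corrected theorem.

**Theorem 2.** *Let $z^*$ be a limit point as above, and let Assumption 1 hold.*

*(a) Conditions (C3)–(C5) hold for all $v_1\in\mathcal V$ and all $\xi\ge0$, with equality in (C3).*

*(b) Suppose that Assumption 2 holds and $\beta_k\epsilon_k\to0$, as happens for a fixed penalty. Then (C1) and (C2) hold with equality for $\xi=0$, all $v_1,v_2\in\mathcal V$ and all $v_3\in\mathbb R^m$.*

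*(c) Suppose that Assumptions 2–4 hold, with arbitrary $\beta_k$. Then there is $v_1\in\mathcal V$ such that (C1) and (C2) hold with equality for $\xi=1$, all $v_2\in\mathcal V$ and all $v_3\in\mathbb R^m$.*

**Remark 2.** For a fixed penalty, the only change to the printed conclusion is the restriction $v_2\in\mathcal V$. For arbitrary penalties, $v_1$ becomes a Lagrange multiplier. By Lemma 1, parts (a) and (c) are exactly the Lagrange conditions for minimizing $f$ subject to $w\in w^*+\mathcal V$ and $\nabla_wG\perp\mathcal V$. Assumption 4 is the linear independence constraint qualification for that problem.

## 5 Counterexamples

### 5.1 Setup

Theorem 1 shows that $v_2$ must be restricted. The following sequences, all of which pass (2), account for the other changes.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$, and equal to $1$ outside $[-1,1]$. Then $\psi_\mu(w)=\chi(w/\mu)|w|^{1/2}$ is a smoothing of $|w|^{1/2}$. Unless stated otherwise, $d=1$, $\varphi(y)=y$, $\lambda_k=0$, $\mu_k<1$ and $1\le\beta_k\to\infty$.

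### 5.2 Examples

**Example 1 (the quantifier on $v_1$).** Take $h=\tilde h=0$, $g=-\cos(w-\lambda_2)$ and $f=\sin(w-\lambda_2)$. Then $c=f$, and $\mathcal L_k=f+\beta_kf^2-\tau/2$. The points

$$w_k=0,\qquad\lambda_k=\big(0,\ \arcsin(1/(2\beta_k))\big)$$

minimize $\mathcal L_k$ and pass (2) with $\epsilon_k=1/(2\beta_k)$. Assumptions 1–4 hold, and $\nabla\mathcal L_k$ is globally Lipschitz. At the limit $\nabla_wf=1$, so (C1) fails for $v_1=0$ and $v_2=-1\in\mathcal V$. Thus (c) cannot hold for all $v_1$, and boundedness of $\beta_k\epsilon_k$ does not suffice in (b).

**Example 2 (Assumption 1 in (a)).** Take $f=g=0$, $h=|w|^{1/2}$ and $\tilde h=\psi_\mu(w)-\frac\mu2\sin\frac{w-1}\mu$. At $w_k=1$, both $c$ and $\nabla_z\mathcal L_k$ vanish. Assumptions 2–4 hold, but $\phi^\circ(1;-1)=-\frac12$ violates (C3).

**Example 3 (Assumption 2 in (b)).** Take $d=2$, $f=w_2$, $g=0$, $\varphi(y)=y_1y_2$ and $h=(|w_1|^{1/2},w_2)$. Leave $h_2$ unsmoothed and set

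$$\tilde h_1=\psi_\mu(w_1)+(1-\chi(w_1/\mu))\,w_1/\sqrt\mu .$$

For $\beta_k=1$ and $p_k=(\frac12,\frac12)$, we have $\mathcal L_k=w_2+e^{2\lambda_1}|w|^2/(2\mu_k)-\tau/4$ near $w_1=0$. The points $w=(0,-\mu_k)$ pass (2) with $\epsilon_k=\sqrt{\mu_k}$, and Assumption 1 holds. At the limit $G=0$, so (C1) fails at $v_2=(0,-1)\in\mathcal V$.

**Example 4 (Assumption 3 in (c)).** Repeat Example 1 with $h=|w|^{1/2}$ and $\tilde h=\psi_\mu$. The same points pass (2), because $\psi_\mu$ vanishes near $0$. Now $\mathcal V=\{0\}$, and Assumptions 1, 2 and 4 hold. Condition (C2) fails because $\partial f/\partial\lambda_2=-1$ at the limit.

**Example 5 (Assumption 4 in (c)).** Take $h=\tilde h=0$, $g=w^4/4$ and $f=w$. The points $w_k=-(6\beta_k)^{-1/5}$ pass (2) with $\epsilon_k=|w_k|^3$, and Assumptions 1–3 hold. At the limit $J=0$, so (C1) fails at $v_2=-1$ for every $v_1$ and $\xi$.

## 6 Conclusion

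The convergence theorem for SPNBO is false as printed. Under explicit hypotheses it becomes true once the direction $v_2$ is confined to $\mathcal V$ and, for general penalties, $v_1$ is treated as a multiplier. The proof is short because the unbounded part of the smoothed Hessian both vanishes on $\mathcal V$ and forces the normalized multiplier into $\mathcal V$.

## Appendix

### A Proof of Lemma 1

Let $F(w,y)$ be $\varphi(h(w))$ with the components $h_{\mathcal I}(w)$ replaced by a free variable $y$. Then $F$ is $C^2$ for $w$ near $w^*$, and

$$\phi(w)=F(w,h_{\mathcal I}(w)),\qquad\phi_*(w)=F(w,h_{\mathcal I}(w^*)).$$

The map $h_{\mathcal I}$ is continuous and is unchanged by translations in $\mathcal V$. The mean value theorem therefore gives $t'\in(0,t)$ with

$$\frac{\phi(x+tv_1)-\phi(x)}t=v_1^\top\nabla_wF(x+t'v_1,h_{\mathcal I}(x)).$$

Letting $x\to w$ and $t\downarrow0$ gives $\phi^\circ(w;v_1)=v_1^\top\nabla_wF(w,h_{\mathcal I}(w))$ for all $w$ near $w^*$. The same argument, with the $C^1$ function $v_1^\top\nabla_wF$ in place of $F$ and the direction $v_2$, gives the second formula. ∎

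### B Proof of Theorem 2

At the $k$-th iterate, put $y_i=D_i\nabla\tilde h_i$ and $a_{ij}=e^{\lambda_{k,1}}\partial^2_{ij}\varphi(\tilde h(w_k,\mu_k))$. The numbers $a_i$ and $a_{ij}$ converge by Definition 1. By the chain rule, $c=\nabla_wg+\sum_ia_iy_i$, and its Jacobian in $(w,\lambda_1,\bar\lambda)$ is

$$\Big[\nabla^2_{ww}g+\sum_{i,j}a_{ij}y_iy_j^\top+\sum_iD_iQ_iD_i^\top,\quad c-\nabla_wg,\quad\nabla^2_{w\bar\lambda}g\Big].$$

Write this matrix as $R_k+[S_k,0]$, where $S_k=\sum_{i\in\mathcal I}D_iQ_iD_i^\top$. The matrix $S_k$ is symmetric and vanishes on $\mathcal V$.

Fix $u\in\mathcal V$ and $v\in\mathcal V\times\mathbb R^m$. Every term with an index in $\mathcal I$ drops out of $u^\top c$ and $u^\top R_kv$. By Assumption 1, the remaining terms converge to the corresponding chain-rule terms for $G$. Thus

$$u^\top c\to u^\top\nabla_wG(z^*),\qquad u^\top R_kv\to u^\top Jv. \tag{4}$$

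Since $c\to0$, we get $\nabla_wG(z^*)\perp\mathcal V$. By Lemma 1, this proves (a).

For (b) and (c), note that $R_k$ is bounded. Indeed, $c\to0$, and by Assumption 2 either all $a_{ij}$ vanish or all $y_i$ are bounded. Let $\alpha_k$ have entries $2\beta_kp_{k,j}c_j$, and set

$$(\theta_k,u_k)=\frac{(1,\alpha_k)}{1+|\alpha_k|}.$$

Along a subsequence, $(\theta_k,u_k)\to(\theta,u)$ with $\theta+|u|=1$. The test (2) gives

$$\theta_k\nabla_z\mathcal L_k=\theta_k\nabla f(z_k)+R_k^\top u_k+(S_ku_k,0)\longrightarrow0. \tag{5}$$

We claim that $u\in\mathcal V$. In (b), $|\alpha_k|\le2\beta_k\epsilon_k\to0$, so $(\theta,u)=(1,0)$. In (c), pairing (5) with $(u_k,0)$ shows that

$$u_k^\top S_ku_k=\sum_{i\in\mathcal I}(D_i^\top u_k)^\top Q_i\,(D_i^\top u_k)$$

is bounded. Assumption 3 then forces $D_i^\top u_k\to0$ for each $i\in\mathcal I$, which proves the claim.

Now pair (5) with $v\in\mathcal V\times\mathbb R^m$. The term containing $S_k$ is zero. Since $R_k$ is bounded, $u_k^\top R_kv=u^\top R_kv+o(1)$. Hence (4) gives

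$$\theta\,\nabla f(z^*)^\top v+u^\top Jv=0\qquad\text{for all }v\in\mathcal V\times\mathbb R^m. \tag{6}$$

By Lemma 1, the left sides of (C1) and (C2) equal $\nabla f(z^*)^\top v-\xi v_1^\top Jv$ at $v=(v_2,0)$ and $v=(0,v_3)$, respectively. In (b), they vanish for $\xi=0$ by (6). In (c), $\theta=0$ would give $|u|=1$ and contradict Assumption 4. So $\theta>0$, and they vanish for $\xi=1$ and $v_1=-u/\theta$. ∎

### C Proof of Proposition 1

Assumption 1 holds because $(|t|^2+\mu^2)^{q/2}$ is smooth in $(t,\mu)$ away from the origin. For the other two, we may assume $\mathcal I\ne\emptyset$.

For $i\in\mathcal I$ we have $D_i^\top w^*=0$. Put $t_i=D_i^\top w_k$, $s_i=(|t_i|^2+\mu_k^2)^{1/2}$ and $M=\max_{i\in\mathcal I}|t_i|$, so that $M\to0$. Differentiation gives

$$\nabla\tilde h_i=qs_i^{q-2}t_i,\qquad\nabla^2\tilde h_i\succeq qs_i^{q-4}\big(\mu_k^2-(1-q)|t_i|^2\big)\,\mathrm{Id}. \tag{7}$$

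Let $x_k$ be the orthogonal projection of $w_k$ onto $\mathcal V^\perp$. Then $D_i^\top x_k=t_i$. Also $|x_k|=O(M)$, because $x\mapsto(D_i^\top x)_{i\in\mathcal I}$ is injective on $\mathcal V^\perp$.

Since $c\to0$ and Assumption 1 holds, $\sum_{i\in\mathcal I}a_iD_i\nabla\tilde h_i\to-\nabla_wG(z^*)$. Pairing with $x_k$ yields

$$q\sum_{i\in\mathcal I}a_is_i^{q-2}|t_i|^2=-\nabla_wG(z^*)^\top x_k+o(1)M. \tag{8}$$

For large $k$, these $a_i$ are bounded below by a positive constant.

*Case $q<1$.* Keeping only a term with $|t_i|=M$ in (8) gives $Ms^{q-2}=O(1)$, where $s=(M^2+\mu_k^2)^{1/2}$. This bound is trivial when $M=0$. Thus $M/s=O(s^{1-q})\to0$, so $M/\mu_k\to0$ and every $s_i/\mu_k\to1$. By (7), the gradients are $O(Ms^{q-2})=O(1)$. The least eigenvalues of the Hessians are at least $(q+o(1))\mu_k^{q-2}\to\infty$.

*Case $q=1$.* The gradients have norm at most $1$. Substituting (3) and $|t_i|^2/s_i=s_i-\mu_k^2/s_i\ge|t_i|-\mu_k$ into (8) gives

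$$\sum_{i\in\mathcal I}a_i(1-|\sigma_i|)\,|t_i|\le O(\mu_k)+o(1)M.$$

Hence $M=O(\mu_k)$. By (7), the least eigenvalues are at least $\mu_k^2/s_i^3\to\infty$. ∎

### D Proof of Theorem 1

For every $\lambda$, the unique lower-level minimizer is $w=0$. The origin is therefore the unique solution of (1). At any point, (C1) with $v_1=0$ and $v_2=-1$ reads $-1\ge0$. At the origin $\mathcal V=\{0\}$, so no other $v_1$ is available.

Take $\mu_k=4^{-k}$, $\epsilon_k=2\mu_k^{3/2}$ and

$$\tilde h(w,\mu)=(w^2+\mu^2)^{1/4}-b(\mu)w,$$

where $b$ is continuous, $b(0)=0$ and $b(\mu_k)=\mu_k^{3/2}/\beta_k$. This is a smoothing of $h$. Since $d=1$, we have $p=1$. At the origin,

$$c=\partial_\lambda c=-\mu_k^{3/2}/\beta_k,\qquad\partial_wc=1+\tfrac12\mu_k^{-3/2}.$$

Consequently,

$$\partial_w\mathcal L_k=1+2\beta_kc\,\partial_wc=-2\mu_k^{3/2},\qquad\partial_\lambda\mathcal L_k=2\mu_k^3/\beta_k .$$

The origin passes (2) at every stage, so the inner loop takes no step. Assumptions 1 and 4 hold trivially, $\varphi$ is affine, and $Q_1=\frac12\mu_k^{-3/2}\to\infty$. ∎

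The linear term in $\tilde h$ serves only to make the run explicit. With any smoothing, every limit point violates the printed conditions, because every point does. For instance, take $b=0$ and solve each stage exactly. Then $|c|\ge|w|$, so

$$\mathcal L_k+\tau/2\ge w+w^2+\sqrt{1+\lambda^2},$$

while the left side equals $1$ at the origin. The minimizers therefore exist, stay bounded and have a limit point.

### E The setting of Okuno et al. (2021)

In that work, $\phi(w)=\sum_i|w_i|^q$ is smoothed as in Proposition 1, its weight is $\lambda_1$, and $\lambda\ge0$ is imposed. An approximate KKT point has a multiplier $\alpha_k$ for $c=0$ and a multiplier $\eta_k\ge0$ with $\eta_k^\top\lambda_k\to0$. Assume $\lambda_1^*>0$, and assume (3) if $q=1$.

Replace $e^{\lambda_1}$ by $\lambda_1$ throughout. Appendix C is unchanged. In Appendix B, the middle column of the Jacobian becomes $(c-\nabla_wg)/\lambda_1$, and (5) gains the term $-(0,\theta_k\eta_k)$.

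The $w$-block of (5) is the same, so again $u\in\mathcal V$. The $\lambda$-block shows that $\theta_k\eta_k$ is bounded. Along a subsequence it tends to some $\eta\ge0$ with $\eta^\top\lambda^*=0$, and (6) becomes

$$\theta\,\nabla f(z^*)^\top v+u^\top Jv=\eta^\top v_3\qquad\text{for all }v=(v_2,v_3)\in\mathcal V\times\mathbb R^m.$$

Suppose the system $w\in\mathcal V$, $\nabla_wG\perp\mathcal V$, $\lambda\ge0$ satisfies the linear independence constraint qualification at $z^*$. Then $\theta=0$ would force $u=0$, so $\theta>0$. Together with $\nabla_wG(z^*)\perp\mathcal V$, the displayed equation gives their scaled bi-level KKT conditions, with multipliers $u/\theta$ and $\eta/\theta$.
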